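# Dropout as a Posterior Sampler: Gaussian Process Conditioning in Wide Networks on Fixed Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that dropout training can carry out exact Gaussian process inference. The setting is square-loss regression with a wide hidden layer on an arbitrary fixed feature map, trained from random weights without weight decay. For linear hidden units, the covariance of the stochastic forward passes converges to the noise-free posterior covariance times an explicit scalar. With a sign-paired initialisation and the matching dropout rate, the passes become independent draws from the posterior itself. For TanH units the limiting covariance is an explicit function of the posterior covariance. The same is true at any depth, provided that training reaches small loss while the upper layers move little. The mechanism is not variational: it relies on a part of the initial weights that vanishes at every stationary point of the variational objective.

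## 1 Introduction

Dropout [Srivastava et al., 2014] is often left switched on at test time, and the spread of the predictions is read as model uncertainty. Gal and Ghahramani [2015] justified this practice, known as MC dropout, by interpreting the dropout objective as a variational bound for a Gaussian process (GP). Their argument identifies two objectives. It leaves open whether the predictions of a trained network are ever close to the GP posterior.

Later evidence has been mostly negative. The dropout distribution need not concentrate with more data [Osband, 2016]. Its divergence from the posterior is infinite [Hron et al., 2018], and it fails on simple benchmarks [Le Folgoc et al., 2021]. Foong et al. [2020] proved that two hidden layers can *represent* any continuous mean and variance, but found empirically that optimising the variational objective does not select the right ones. Sicking et al. [2020] obtained Gaussian limits for untrained networks, and Chizat et al. [2025] classified the training limits of dropout in the mean-field scaling. We know of no earlier theorem in which dropout training produces a GP posterior.

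We prove such theorems for wide networks on fixed features. At initialisation each of the $K$ hidden pre-activations is a draw from the GP prior. On a time scale of order $K$, dropout pushes these draws to zero at the training inputs, and gradient descent does this by Gaussian conditioning. Each unit then holds a centred posterior sample, and each mask forms a new random combination of these samples. Our results are the following.

- For linear units, the dropout covariance converges to the posterior covariance times $\frac{1-p}{p}\,\mathbb E(a^2-\kappa\chi^2_N)_+$. Here $p$ is the keep probability, $N$ the sample size, $a$ an initial output weight and $\kappa$ its relative learning rate. A paired initialisation and one choice of $p$ give the exact posterior (Theorem 1).
- For TanH units, long training gives an explicit transform of the posterior covariance. With paired, frozen $\pm1$ output weights and $p=1/2$, the predictive law at an input approaches the posterior in total variation as the posterior variance there shrinks (Theorem 2).
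- For linear units with frozen output weights, we also obtain the posterior with observation noise, using log-uniform output weights and early stopping (Theorem 3). We give a finite-width bound for stochastic gradient descent in the noise-free case (Theorem 4).
- In TanH networks of any depth, small dropout loss forces the conditioning, provided that the upper layers move little (Theorem 5). With several dropout layers we show that such weights exist, but we do not prove that gradient descent finds them.

That gradient descent conditions a Gaussian initialisation is the sample-then-optimise principle of Matthews et al. [2017]. Related constructions include randomised priors [Osband et al., 2018], hypermodels [Dwaracherla et al., 2020] and random network distillation [Zanger et al., 2026]. Closest in spirit, Wenger et al. [2025] train a Gaussian variational family from the prior without the divergence term. These methods have parameters or networks set aside for uncertainty. We show that the masks of a single dropout network are enough.

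We first review the background and derive the main results. Extensions and practical consequences follow, and the longer estimates are in the appendix.

## 2 Background

We write $\langle\cdot\rangle$ for an average over the $K$ units of a layer, $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm and $\circ$ for the entrywise product. Constants $c,C>0$ do not depend on $K$ unless we say so. "With high probability" means with probability tending to one as $K\to\infty$.

### 2.1 Dropout

Fix inputs $\mathbf X=(x_1,\dots,x_N)$, outputs $\mathbf y\in\mathbb R^N$ and a feature map $\phi(x)\in\mathbb R^M$. The features may be raw inputs, a random hidden layer, or the output of a frozen network of any depth. The model is

$$u_j(x)=\mathbf w_j\cdot\phi(x),\qquad f(x,\mathbf z)=\frac1{\sqrt K}\sum_{j=1}^K a_jz_j\,\sigma(u_j(x)).$$

The masks $z_j$ are independent, equal to $1/p$ with probability $p\in(0,1)$ and to $0$ otherwise. They have mean one and variance $\varepsilon=(1-p)/p$.

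Put $\mathbf u_j=(u_j(x_n))_{n\le N}$, $\theta_j=(a_j,\mathbf u_j)$ and $G(a,\mathbf u)=a\sigma(\mathbf u)\in\mathbb R^N$. The dropout loss is

$$\mathcal L=\frac12\sum_n\mathbb E_{\mathbf z}\big(f(x_n,\mathbf z)-y_n\big)^2=\frac12|\mathbf e|^2+\frac\varepsilon2\big\langle|G(\theta_j)|^2\big\rangle,\qquad \mathbf e=\sqrt K\langle G(\theta_j)\rangle-\mathbf y. \tag{1}$$

We train by the gradient flow $\dot{\mathbf w}_j=-\nabla_{\mathbf w_j}\mathcal L$, $\dot a_j=-\kappa\,\partial_{a_j}\mathcal L$, with $\kappa\ge0$. A single learning rate gives $\kappa=1$ in this parametrisation. It gives $\kappa=K/M$ in the usual one, where features have entries of order one and weights have variance $1/\text{fan-in}$.

Initially $\mathbf w_j\sim\mathcal N(0,\mathbf I_M)$, and $a_j$ is an independent copy of a bounded, symmetric random variable $a$ that is not identically zero. Under *independent initialisation* all units are independent. Under *paired initialisation* $K/2$ units are independent, and the others are copies of them with $a_j$ negated. Pairing is a standard way to start from a zero mean prediction [Chizat et al., 2019].

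A *pass* is the function $f(\cdot,\mathbf z)$ for a fresh mask, and a *centred pass* is $f(\cdot,\mathbf z)-\mathbb E_{\mathbf z}f$. We say that the passes converge to $F_1,F_2,\dots$ if any finite number of passes, at any finite set of inputs, converge jointly in distribution as $K\to\infty$. When the $F_i$ are i.i.d., considering two passes shows that the law of a pass *given the trained weights* converges weakly, in probability, to the law of $F_1$.

### 2.2 Gaussian Processes

The features define the covariance function $k(x,x')=\phi(x)\cdot\phi(x')$. Except in Section 4.1, we assume that $\mathbf K=k(\mathbf X,\mathbf X)$ is invertible. Let $\alpha(x)=\mathbf K^{-1}k(\mathbf X,x)$. Given noise-free observations $\mathbf y$, the posterior of $\mathcal{GP}(0,k)$ is $\mathcal{GP}(m,\Sigma)$, where

$$m(x)=\alpha(x)\cdot\mathbf y,\qquad \Sigma(x,x')=k(x,x')-\alpha(x)^T\mathbf K\alpha(x'),\qquad v(x)=\Sigma(x,x).$$

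Let $P^\perp$ be the projection onto the orthogonal complement of $\phi(x_1),\dots,\phi(x_N)$. Every unit splits as

$$u_j(x)=r_j(x)+\alpha(x)\cdot\mathbf u_j,\qquad r_j(x)=\mathbf w_j\cdot P^\perp\phi(x). \tag{2}$$

At initialisation $r_j\sim\mathcal{GP}(0,\Sigma)$, and the family $(r_j)$ is independent of the family $(\theta_j)$. Gradients with respect to $\mathbf w_j$ lie in the span of the training features, so $r_j$ never changes. The $\theta_j$ evolve autonomously, so $(r_j)$ is independent of their whole trajectory.

### 2.3 Variational Inference

In the variational interpretation the prior contributes a weight decay $\lambda\sum_j|\mathbf w_j|^2$, with a similar term for the output weights. If $\lambda>0$, every stationary point of the penalised loss has $P^\perp\mathbf w_j=0$, and hence $r_j\equiv0$. Izmailov et al. [2021] make the same observation for MAP estimates. The predictive law then ignores $P^\perp\phi(x)$, although the posterior variance is exactly $|P^\perp\phi(x)|^2$. We therefore study training with $\lambda=0$.

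## 3 Dropout Training as Conditioning

By (2), each unit already contains a centred posterior sample. It remains to find what training does to $a_j$ and $\mathbf u_j$.

### 3.1 The Slow Dynamics of a Unit

The first term of (1) is minimised quickly. The second acts at times $t=sK$. Let $\bar\theta_j(s)=(\bar a_j,\bar{\mathbf u}_j)$ start from $\theta_j(0)$ and solve

$$\bar a'=-\varepsilon\kappa\,\bar a\,|\sigma(\bar{\mathbf u})|^2,\qquad \bar{\mathbf u}'=-\varepsilon\,\bar a^2\,\mathbf K\big(\sigma(\bar{\mathbf u})\circ\sigma'(\bar{\mathbf u})\big). \tag{3}$$

This is a gradient flow of $\frac\varepsilon2|G|^2$, so $|G(\bar\theta(s))|$ is non-increasing. It involves neither the labels nor the other units.

Suppose that $\sigma\in C^2$, that $\sigma'>0$, and that $\sigma',\sigma''$ are bounded. Proposition 1 in the appendix shows that for each $s>0$, in probability,

$$\max_j|\theta_j(sK)-\bar\theta_j(s)|\to0,\qquad \mathbf e(sK)\to0. \tag{4}$$

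It follows that

$$\mathcal L(sK)=\tfrac\varepsilon2\big\langle|G(\bar\theta_j(s))|^2\big\rangle+o_P(1). \tag{5}$$

A centred pass equals $K^{-1/2}\sum_j(z_j-1)a_j\sigma(r_j+\alpha\cdot\mathbf u_j)$. By (4), replacing $\theta_j$ with $\bar\theta_j$ changes it by a term whose variance over masks tends to zero. We then apply the central limit theorem, over units or over pairs. The centred passes at time $sK$ converge to i.i.d. draws from $\mathcal{GP}(0,\Gamma_s)$, where

$$\Gamma_s(x,x')=\varepsilon\,\mathbb E\Big[\bar a(s)^2\,\sigma\big(r(x)+\alpha(x)\cdot\bar{\mathbf u}(s)\big)\,\sigma\big(r(x')+\alpha(x')\cdot\bar{\mathbf u}(s)\big)\Big] \tag{6}$$

and $r\sim\mathcal{GP}(0,\Sigma)$ is independent of $\bar\theta$.

### 3.2 Linear Units

**Theorem 1.** *Let $\sigma(u)=u$ and $\kappa\ge0$, and train for any time $t_K$ with $t_K/K\to\infty$. Put*

$$c_\kappa=\mathbb E\,(a^2-\kappa\chi_N^2)_+>0,$$

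*where $\chi^2_N$ is a chi-squared variable independent of $a$. Let $\xi_0,\xi_1,\dots$ be i.i.d. $\mathcal{GP}(0,\Sigma)$. The passes converge to*

$$m+\sqrt{\varepsilon c_\kappa}\,\xi_i\quad\text{(paired initialisation)},\qquad m+\sqrt{c_\kappa}\,\xi_0+\sqrt{\varepsilon c_\kappa}\,\xi_i\quad\text{(independent initialisation)}.$$

*In particular, with paired initialisation and $p=c_\kappa/(1+c_\kappa)$, the passes converge to independent draws from the GP posterior.*

For frozen output weights of unit variance, this is $p=1/2$.

*Proof.* Write $q=\mathbf u^T\mathbf K^{-1}\mathbf u$, which is $\chi^2_N$ at initialisation. Along (3) we have $\bar q'=-2\varepsilon|G|^2$. Since $|G|$ is non-increasing, $|G(\bar\theta(s))|^2\le q(0)/(2\varepsilon s)$. Thus (5) gives $\mathcal L(sK)\le N/(4s)+o_P(1)$. The loss decreases with time and $s$ is arbitrary, so $\mathcal L(t_K)\to0$ in probability. By (2),

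$$f(x,\mathbf z)=\alpha(x)\cdot f(\mathbf X,\mathbf z)+\frac1{\sqrt K}\sum_ja_jz_jr_j(x)=m(x)+\frac1{\sqrt K}\sum_ja_jz_jr_j(x)+o_P(1). \tag{7}$$

We next identify the output weights. The loss depends on unit $j$ only through $a_j\mathbf u_j$. Hence $d_j=a_j^2-\kappa q_j$ is exactly conserved, as in Du et al. [2018]. Put $\tilde a_j=\operatorname{sign}(a_j(0))\sqrt{(d_j)_+}$. If $d_j>0$ then $a_j$ never changes sign. So, for either sign of $d_j$,

$$(a_j-\tilde a_j)^2\le a_j^2-(d_j)_+=\min(a_j^2,\kappa q_j)\le C|a_j\mathbf u_j|.$$

Averaging and using (1) gives $\langle(a_j-\tilde a_j)^2\rangle\le C\sqrt{\mathcal L}\to0$.

Given the trajectory and the masks, replacing $a_j$ by $\tilde a_j$ in (7) produces a centred Gaussian error. Its variance is at most $2p^{-2}v(x)\langle(a_j-\tilde a_j)^2\rangle$, so it vanishes.

The central limit theorem now applies, with $\mathbb E\tilde a_j^2=c_\kappa$. Under independent initialisation, passes $i$ and $i'$ have covariance $c_\kappa(1+\varepsilon 1_{i=i'})\Sigma$. Under paired initialisation the pair $(j,j')$ contributes $\tilde a_j(z_j-z_{j'})r_j$, and the covariance is $\varepsilon c_\kappa1_{i=i'}\Sigma$. ∎

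The constants here and in Proposition 1 are locally uniform in $k$ and $\kappa$. Theorem 1 therefore also holds when $\phi$ and $\kappa$ depend on $K$, provided that $k$ and $\kappa$ converge and the limiting $\mathbf K$ is invertible. This covers a random feature layer whose width grows with $K$.

### 3.3 TanH Units

For $\sigma=\tanh$ and $r\sim\mathcal{GP}(0,\Sigma)$, define

$$\Sigma_\sigma(x,x')=\mathbb E\,\sigma(r(x))\sigma(r(x')),\qquad\gamma(x)=\mathbb E\,\sigma'(r(x)).$$

**Theorem 2.** *Let $\sigma=\tanh$.*

*(i) For every $\kappa\ge0$ we have $\Gamma_s\to\varepsilon\bar c\,\Sigma_\sigma$ as $s\to\infty$. The constant $\bar c\in(0,\mathbb Ea^2]$ depends on neither the labels nor the test inputs.*

*(ii) Let $\kappa=0$ and $a=\pm1$, with paired initialisation. With high probability the flow converges to a global minimiser of $\mathcal L$. The passes of that network converge to i.i.d. draws from $\mathcal{GP}(\gamma m,\varepsilon\Sigma_\sigma)$.*

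*(iii) If also $p=1/2$, the total variation distance between this limit and the posterior at any input $x$ is at most $C\big(v(x)+|m(x)|\sqrt{v(x)}\big)$, with $C$ an absolute constant.*

*Proof.* (i) Along (3),

$$\bar q'=-2\varepsilon\bar a^2\sum_n\bar u_n\sigma(\bar u_n)\sigma'(\bar u_n)\le0.$$

So $\bar{\mathbf u}$ stays in a compact set determined by $q(0)$. On that set $u\sigma(u)\sigma'(u)\ge c\,\sigma(u)^2$. Hence $\int_0^\infty|G|^2ds<\infty$, and $G\to0$ by monotonicity.

The quantity $\bar a^2$ decreases to $\bar a(\infty)^2=a^2-2\varepsilon\kappa\int|G|^2ds$. When $q(0)\le1$ this is at least $a^2-C\kappa q(0)$. Therefore $\bar c=\mathbb E\bar a(\infty)^2$ is positive.

For all $r$ and $\mathbf u$,

$$|\sigma(r+\alpha\cdot\mathbf u)-\sigma(r)|\le\min(2,|\alpha||\mathbf u|)\le C_\alpha|\sigma(\mathbf u)|. \tag{8}$$

After multiplication by $\bar a$, the right side tends to zero. Bounded convergence in (6) and the independence of $r$ give the claim.

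(ii) By (5) and part (i), the loss falls below $\varepsilon/2$ with high probability. Proposition 2 then shows that the flow converges to the global minimiser, at which $a_j\mathbf u_j=\mathbf y/\sqrt K+O(K^{-3/2})$ for every $j$. Since $\sigma$ is odd, a Taylor expansion in (2) gives

$$f(x,\mathbf z)=\frac1{\sqrt K}\sum_ja_jz_j\sigma(r_j(x))+m(x)\big\langle z_j\sigma'(r_j(x))\big\rangle+O(K^{-1/2}).$$

Apply the central limit theorem over pairs to the first term, and the law of large numbers to the second.

(iii) We have $0\le1-\gamma=\mathbb E\sigma(r)^2\le v$. Gaussian integration by parts gives $\mathbb E\,r\sigma(r)=\gamma v$. By Cauchy–Schwarz,

$$1-2v\le\gamma^2\le\Sigma_\sigma(x,x)/v\le1.$$

For $0<v\le1/4$, the Kullback–Leibler divergence of $\mathcal N(\gamma m,\Sigma_\sigma(x,x))$ from $\mathcal N(m,v)$ is thus at most $Cv^2+vm^2/2$. Pinsker's inequality gives the bound. The cases $v=0$ and $v>1/4$ are immediate. ∎

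## 4 Extensions

We now treat observation noise, stochastic optimisation, trained features and depth.

### 4.1 Observation Noise

Let $\sigma(u)=u$ and $\kappa=0$. During training, apply dropout before *both* weight layers, with mask variance $\varepsilon_0>0$ on the features. At test time, mask the hidden units only. Let $\Phi$ be the fixed $N\times M$ feature matrix. We assume only that it has no zero column. Put

$$\mathbf H=\Phi^T\Phi+\varepsilon_0\operatorname{diag}(\Phi^T\Phi),\qquad\hat{\mathbf w}=\mathbf H^{-1}\Phi^T\mathbf y.$$

Then $\mathcal N(\hat{\mathbf w},(\tau\mathbf H)^{-1})$ is the weight posterior for noise precision $\tau$ and a centred Gaussian prior with precision $\tau\varepsilon_0\operatorname{diag}(\Phi^T\Phi)$. If every column has squared norm $N/M$ and $\varepsilon_0=M/(N\tau)$, this prior is $\mathcal{GP}(0,k)$.

A pass is the linear function $\omega\cdot\phi(x)$, with $\omega=K^{-1/2}\sum_ja_jz_j\mathbf w_j$.

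**Theorem 3.** *In this setting, under either initialisation, the vectors $\omega$ at time $sK$ with $s>0$ converge to i.i.d. draws from*

$$\mathcal N\big(\hat{\mathbf w},\ \varepsilon\,\mathbb E[a^2e^{-2\varepsilon a^2s\mathbf H}]\big).$$

*If $\log a^2$ is uniform on $[-\log R,\log R]$ and $s=\tau/(4\log R)$, the covariance equals*

$$(\tau\mathbf H)^{-1}\Big(e^{-\varepsilon\tau\mathbf H/(2R\log R)}-e^{-\varepsilon\tau\mathbf HR/(2\log R)}\Big).$$

*As $R\to\infty$ the limit law tends to the posterior with noise precision $\tau$, for every $p\in(0,1)$.*

*Proof.* Averaging over the feature masks gives a ridge penalty [Wager et al., 2013]. Up to a constant, the loss is $\frac12\mathbb E_{\mathbf z}(\omega-\hat{\mathbf w})^T\mathbf H(\omega-\hat{\mathbf w})$.

In an eigenbasis of $\mathbf H$ this splits into $M$ copies of (1) with $N=1$. The copy for eigenvalue $h$ has the scalar feature $\sqrt h$. By (4), $\mathbb E_{\mathbf z}\omega\to\hat{\mathbf w}$, and $\mathbf w_j(sK)=e^{-\varepsilon a_j^2s\mathbf H}\mathbf w_j(0)+o_P(1)$ uniformly in $j$. The central limit theorem gives the first claim.

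For the second, $a^2$ has density $1/(2b\log R)$ at $b\in[1/R,R]$, so

$$\varepsilon\,\mathbb E[a^2e^{-2\varepsilon a^2sh}]=\frac{\varepsilon}{2\log R}\int_{1/R}^Re^{-2\varepsilon bsh}\,db=\frac{e^{-2\varepsilon sh/R}-e^{-2\varepsilon shR}}{4sh\log R}.\qquad∎$$

### 4.2 Stochastic Optimisation at Finite Width

We next consider the algorithm used in practice. Each step draws a uniform index $n$ and a fresh mask, and takes a gradient step of size $\eta$ on $\frac12(f(x_n,\mathbf z)-y_n)^2$.

**Theorem 4.** *Let $\sigma(u)=u$, $\kappa=0$, $a=\pm1$, $p=1/2$ and $K\ge4$, with paired initialisation. Let $\lambda_0$ be the least eigenvalue of $\mathbf K$, and let $0<\eta\le1/(4\max_nk(x_n,x_n))$. Put $t_0=\lceil NK\log(NK)/(\eta\lambda_0)\rceil$, and stop at a uniformly random step in $\{t_0,\dots,2t_0-1\}$. Then $T$ passes $f_1,\dots,f_T$ can be coupled with independent posterior draws $F_1,\dots,F_T$ so that, for all $i$ and $x$,*

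$$\mathbb E\big(f_i(x)-F_i(x)\big)^2\le\frac{3k(x,x)}K\Big(1+2T+\frac{3|\mathbf y|^2}{\lambda_0}\Big).$$

The proof is in Appendix C. The step size need not shrink with $K$, and the bound does not depend on the number of features.

### 4.3 Trained Features and Deep Ensembles

Suppose that $u_1,\dots,u_K$ are the outputs of a fully trained deep network, and take its infinite-width limit first. In that limit [Jacot et al., 2018] the outputs start as independent draws from $\mathcal{GP}(0,k)$ and follow

$$\dot u_j(x)=-\sum_n\Theta(x,x_n)\,\frac{\partial\mathcal L}{\partial u_j(x_n)},$$

where $\Theta$ is the neural tangent kernel. We take these equations as the model and assume that $\Theta(\mathbf X,\mathbf X)$ is positive definite.

Define $\alpha$ using $\Theta$, and put $r_j=u_j-\alpha\cdot\mathbf u_j$, which is again conserved. Proposition 1 holds with $\Theta(\mathbf X,\mathbf X)$ in place of $\mathbf K$, by the same proof. For linear units and $\kappa=0$, the derivation of (7) does not use the independence of $r_j$ from $\mathbf u_j$.

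Hence, with $p=1/2$, $\mathbb Ea^2=1$ and $t_K/K\to\infty$, the centred passes converge to i.i.d. copies of $r_1$. This is the centred law of an independently trained infinitely wide network [Lee et al., 2019]. In this model, one dropout network reproduces the covariance of an infinite deep ensemble.

### 4.4 Many Dropout Layers

Let $\sigma=\tanh$, and take $L$ hidden layers of width $K$ with keep probabilities $p_l\in(0,1)$:

$$\mathbf u^1=\mathbf W\phi(x),\qquad\mathbf h^l=\mathbf z^l\circ\sigma(\mathbf u^l),\qquad\mathbf u^{l+1}=\mathbf B^{l+1}\mathbf h^l,\qquad f=\mathbf u^{L+1}\in\mathbb R.$$

All initial weights are independent, with law $\mathcal N(0,1)$ in $\mathbf W$ and $\mathcal N(0,1/K)$ in each $\mathbf B^l$.

We use the usual covariance recursion for random dropout networks [Schoenholz et al., 2017], but start it at the *posterior*: $\Sigma^1=\tilde\Sigma^1=\Sigma$. Let $U,U'$ be jointly Gaussian centred processes, each with covariance $\Sigma^l$ and with cross-covariance $\tilde\Sigma^l$. Set

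$$\Sigma^{l+1}(x,x')=p_l^{-1}\mathbb E\,\sigma(U(x))\sigma(U(x')),\qquad\tilde\Sigma^{l+1}(x,x')=\mathbb E\,\sigma(U(x))\sigma(U'(x')),$$

and let $\Gamma=\Sigma^{L+1}-\tilde\Sigma^{L+1}$.

**Theorem 5.** *Let $\mathbf W',\mathbf B'^l$ be trained weights such that*

*(a) the rows of $\mathbf W'-\mathbf W$ lie in the span of the training features;*

*(b) $\max_l\|\mathbf B'^l-\mathbf B^l\|\to0$ in probability;*

*(c) the dropout loss tends to zero in probability.*

*Then the centred passes converge to i.i.d. draws from $\mathcal{GP}(0,\Gamma)$. With constants depending only on $L$ and the $p_l$,*

$$c\min(1,v(x))\le\Gamma(x,x)\le C\min(1,v(x)),$$

$$\Gamma(x,x')=\Big(\frac1{p_1\cdots p_L}-1+O\big(v(x)+v(x')\big)\Big)\,\Sigma(x,x').$$

*Weights satisfying (a)–(c) exist for every $L$.*

When $p_1\cdots p_L=1/2$, the dropout covariance thus matches the posterior covariance with relative error $O(v(x)+v(x'))$.

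Condition (a) holds for gradient descent without weight decay, including its mini-batch and momentum variants. Condition (b) holds for gradient flow when the matrices $\sqrt K\mathbf B^l$ have relative learning rate $\kappa$ and $\kappa t/K\to0$. Indeed, Cauchy–Schwarz gives $K|\mathbf B'^l-\mathbf B^l|^2\le\kappa t\mathcal L(0)$. Condition (c) is an assumption, and it can be checked on the training set.

*Proof.* By Proposition 3, conditions (b) and (c) force $|\sigma(\mathbf W'\phi(x_n))|^2/K\to0$ for every $n$. By (a),

$$\mathbf W'\phi(x)=\mathbf r(x)+\sum_n\alpha_n(x)\mathbf W'\phi(x_n),\qquad\mathbf r(x)=\mathbf WP^\perp\phi(x).$$

Inequality (8) then gives $|\sigma(\mathbf W'\phi(x))-\sigma(\mathbf r(x))|^2/K\to0$.

Let $f^\circ$ be the network with the initial matrices $\mathbf B^l$ and with $\mathbf u^1=\mathbf r(x)$. By Propositions 4 and 5, the variance over masks of the difference between the trained network and $f^\circ$ tends to zero in probability. It is therefore enough to treat $f^\circ$.

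The coordinates of $\mathbf r$ are i.i.d. $\mathcal{GP}(0,\Sigma)$ and independent of the $\mathbf B^l$. Fix finitely many inputs and passes. Given layer $l$, the units of layer $l+1$ are i.i.d. Gaussian vectors, whose covariance is the normalised Gram matrix of the $\mathbf h^l$. Induction and the law of large numbers show that the passes have a Gaussian limit. Its covariance is $\Sigma^{L+1}$ within a pass and $\tilde\Sigma^{L+1}$ between passes.

Proposition 4 gives $\operatorname{Var}_{\mathbf z}f^\circ\le C$ with high probability. So the average of $T$ passes approximates $\mathbb E_{\mathbf z}f^\circ$ within $O_P(T^{-1/2})$. Subtracting this average and letting $T\to\infty$ proves the convergence.

Cauchy–Schwarz gives $(1-p_L)\Sigma^{L+1}(x,x)\le\Gamma(x,x)\le2\Sigma^{L+1}(x,x)$. Also $\mathbb E\sigma(U)^2$ is comparable to $\min(1,\operatorname{Var}U)$ for a centred Gaussian $U$. This proves the two-sided bound.

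For a centred Gaussian pair with fixed variances, $\mathbb E\sigma(U)\sigma(U')$ vanishes at zero covariance. Its derivative with respect to the covariance is $\mathbb E\sigma'(U)\sigma'(U')$, which lies in $[0,1]$ and is at least $1-\operatorname{Var}U-\operatorname{Var}U'$. Applying this at each layer gives the expansion.

Existence is proved at the end of Appendix D. ∎

## 5 Insights and Applications

### 5.1 Insights

**Calibration.** Gal and Ghahramani [2015] suggest rescaling dropout uncertainty linearly. For linear units Theorem 1 shows that one scalar is enough, and gives its value. Take $\kappa=K/M$ and $a=\pm1$. As $N$ grows with $\kappa N$ fixed, $c_\kappa$ tends to $(1-NK/M)_+$. At a fixed dropout rate the error bars keep the right shape, but collapse once $NK$ exceeds $M$. Lowering the learning rate of the output layer prevents this.

**The non-linearity matters.** Let $\sigma$ be the softplus or the logistic function, and suppose that $k(x,x_n)>0$ for all $n$. Then $\Gamma_s(x,x)\to0$ as $s\to\infty$, however large $v(x)$ is. To see this, note that under (3)

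$$\bar u(x,s)=u(x,0)-\sum_nk(x,x_n)I_n(s),\qquad I_n(s)=\varepsilon\int_0^s\bar a^2\sigma(\bar u_n)\sigma'(\bar u_n),$$

so $\bar u(x,s)$ is non-increasing. If $\bar a\not\to0$, some $I_n$ must diverge. Otherwise $\bar{\mathbf u}$ would have a finite limit, at which the integrands are positive. Thus either $\bar a\to0$ or $\bar u(x,s)\to-\infty$, and dominated convergence applies to (6). These units are silenced by being switched off, whereas TanH units are silenced by being conditioned.

**Weight decay in practice.** The CO₂ experiment of Gal and Ghahramani [2015] used weight decay $10^{-6}$ and momentum $0.9$, with learning rates that sum to about $4\times10^3$. Over that whole run, weight decay alone shrinks the weights by less than ten percent. Our theorems do not cover that network. The calculation does suggest that the initial weights survive in the regime where MC dropout was first tested.

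### 5.2 Applications

The limits are joint over inputs. In the exact case of Theorem 1, a pass with one mask held fixed is a posterior function sample, as required for Thompson sampling. It is obtained without inverting $\mathbf K$. The training inputs must be independent of the initial weights, so with adaptively collected data the theorem applies after re-initialisation.

## 6 Conclusions

In a wide layer on fixed features, dropout training without weight decay conditions linear and TanH units on the training inputs. With paired initialisation and a suitable dropout rate, linear units give the exact GP posterior. TanH units with frozen $\pm1$ output weights give it as the posterior variance shrinks. At greater depth, small loss forces the same conditioning when the upper layers move little. We leave open the convergence of training with several dropout layers, upper layers that move substantially, and classification.

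## A Decoupling of the Units

**Proposition 1.** *Let $\sigma\in C^2$, with $\sigma'>0$ and with $\sigma',\sigma''$ bounded. Under either initialisation and for every $S>0$,*

$$\sup_{s\le S}\max_j|\theta_j(sK)-\bar\theta_j(s)|\to0\qquad\text{and}\qquad\mathbf e(SK)\to0$$

*in probability.*

*Proof.* We work in the time $s=t/K$, and constants may depend on $S$. Put $\Lambda=\operatorname{diag}(\kappa,\mathbf K)$ and $\mu=\sqrt K\mathbf e$. With $DG$ the Jacobian of $G$, the flow is

$$\theta_j'=-\Lambda\,DG(\theta_j)^T\big(\mu+\varepsilon G(\theta_j)\big).$$

Equation (3) is the same equation with $\mu=0$.

*The reference flow.* On $[0,S]$ we have $|\bar a_j|\le|a_j(0)|$ and, by Gronwall's inequality, $|\bar{\mathbf u}_j|\le C(1+|\mathbf u_j(0)|)$. With high probability a fixed fraction of the units start with $|\mathbf u_j|\le1$ and with $|a_j|$ bounded away from zero. For these units $|\bar a_j|\ge2\delta_0$ on $[0,S]$, for a constant $\delta_0\in(0,1]$.

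Let $\delta(s)=\max_j|\theta_j-\bar\theta_j|$. We argue up to the first time at which $\delta=\delta_0$.

*The residual.* Differentiating $\mu$ gives

$$\mu'=-K\mathbf A\mu-\varepsilon K\langle J(\theta_j)\rangle,\qquad\mathbf A=\langle DG\,\Lambda\,DG^T\rangle,\qquad J=DG\,\Lambda\,DG^TG.$$

The units just described give

$$\mathbf A\succeq\lambda_{\min}(\mathbf K)\operatorname{diag}\big(\langle a_j^2\sigma'(u_{jn})^2\rangle\big)_{n\le N}\succeq c\,\mathbf I.$$

For bounded $a$, both $J$ and its derivative are at most $C(1+|\mathbf u|)^3$. So, with high probability, $|\langle J(\theta_j)\rangle|\le|\bar J|+C\delta\le C$, where $\bar J=\langle J(\bar\theta_j)\rangle$.

The function $J$ is odd in $a$, and (3) commutes with $a\mapsto-a$. Hence $\bar J=0$ under paired initialisation, and $\mathbb E|\bar J(s)|^2\le C/K$ under independent initialisation. Also $|\mu(0)|=O_P(\sqrt K)$. Integrating

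$$|\mu|'\le-cK|\mu|+CK(|\bar J|+\delta) \tag{9}$$

therefore yields, uniformly in $s$,

$$\int_0^s|\mu|\le O_P(K^{-1/2})+C\int_0^s\delta. \tag{10}$$

*The units.* Let $\beta=1+\max_j|\mathbf u_j(0)|$, which is at most $C\sqrt{\log K}$ with high probability. On the segment from $\bar\theta_j$ to $\theta_j$ we have $|G|+\|DG\|\le C\beta$, and the second derivatives of $G$ are bounded. Thus

$$\nabla^2\tfrac12|G|^2=DG^TDG+\sum_nG_n\nabla^2G_n\succeq-C\beta\,\mathbf I.$$

For $\Delta=\theta_j-\bar\theta_j$ it follows that

$$\tfrac12(\Delta^T\Lambda^{-1}\Delta)'\le C\beta|\Delta|(|\mu|+|\Delta|).$$

If $\kappa=0$, the first coordinate of $\Delta$ is zero and is omitted here. Hence $\delta(s)\le C\beta\int_0^s(|\mu|+\delta)$. By (10) and Gronwall's inequality,

$$\delta(s)\le\beta e^{C\beta S}\,O_P(K^{-1/2})\to0.$$

So with high probability $\delta$ does not reach $\delta_0$ on $[0,S]$, which proves the first claim. Finally, (9) gives $|\mu(S)|\le|\mu(0)|e^{-cKS}+C$, which proves the second. ∎

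## B Global Convergence for TanH Units

**Proposition 2.** *Let $\sigma=\tanh$, $\kappa=0$ and $a_j=\pm1$. If $\mathcal L<\varepsilon/2$ at some time, then the flow converges to the global minimiser, given by $a_j\sigma(\mathbf u_j)=\mathbf y\sqrt K/(K+\varepsilon)$.*

*Proof.* Here constants may depend on $K$ and on the trajectory. Replacing $\mathbf u_j$ by $a_j\mathbf u_j$, we may assume that $a_j=1$. The loss is a strictly convex quadratic in the variables $h_{jn}=\sigma(u_{jn})$, and

$$\partial\mathcal L/\partial u_{jn}=(1-h_{jn}^2)(\mu_n+\varepsilon h_{jn})/K.$$

This gradient $\nabla\mathcal L$ is square-integrable and uniformly continuous in time, so it tends to zero.

At a limit point $h^*\in[-1,1]^{K\times N}$, every entry is either *saturated*, meaning equal to $\pm1$, or satisfies $\mu_n^*+\varepsilon h^*_{jn}=0$. By strict convexity, $h^*$ is determined by the positions and signs of its saturated entries. The set of limit points is thus finite and connected, so $h\to h^*$.

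Since $\mathcal L(h^*)<\varepsilon/2$, each $n$ has an unsaturated entry. Hence $|\mu^*_n|<\varepsilon$.

At a saturated entry, $|\mu_n+\varepsilon h_{jn}|$ is then eventually bounded below, and so $|h_{jn}-h^*_{jn}|\le1-h_{jn}^2\le C|\nabla\mathcal L|$. At the other entries, eventually $|\partial\mathcal L/\partial h_{jn}|\le C|\nabla\mathcal L|$. The Hessian block of those entries is invertible, which gives $|h-h^*|\le C|\nabla\mathcal L|$. In particular $\mu-\mu^*$ is square-integrable in time.

Put $u_n^\circ=\operatorname{artanh}(-\mu_n^*/\varepsilon)$. For a fixed unit $j$, write

$$D_n=\sigma(u_{jn})-\sigma(u_n^\circ),\qquad\rho_n=(u_{jn}-u^\circ_n)\sigma'(u_{jn})/D_n\in[0,C].$$

Then

$$\frac12\frac d{ds}(\mathbf u_j-\mathbf u^\circ)^T\mathbf K^{-1}(\mathbf u_j-\mathbf u^\circ)=-\sum_n\rho_nD_n(\varepsilon D_n+\mu_n-\mu_n^*)\le C|\mu-\mu^*|^2.$$

So every $\mathbf u_j$ is bounded, and no entry is saturated. Solving $\mu^*_n+\varepsilon h^*_{jn}=0$ gives the stated minimiser. ∎

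## C Stochastic Gradient Descent

*Proof of Theorem 4.* Put $Y=|\mathbf y|^2/\lambda_0$. Let $\mathbf W^*$ have rows $P^\perp\mathbf w_j(0)+a_j\Phi^T\mathbf K^{-1}\mathbf y/\sqrt K$. Its output is

$$f^*(x,\mathbf z)=\langle z_j\rangle\,m(x)+K^{-1/2}\sum_ja_jz_jr_j(x).$$

The rows of $\Delta_t=\mathbf W_t-\mathbf W^*$ lie in the span of the training features, and $\mathbb E|\Delta_0|^2\le NK+Y$.

At step $t$, let $d_t=(f-f^*)(x_n,\mathbf z)$ and $e_t=f^*(x_n,\mathbf z)-y_n$. Since $\eta|\nabla_{\mathbf W}f|^2\le1$,

$$|\Delta_{t+1}|^2\le|\Delta_t|^2-2\eta(d_t+e_t)d_t+\eta(d_t+e_t)^2=|\Delta_t|^2-\eta d_t^2+\eta e_t^2. \tag{11}$$

We have $\mathbb Ee_t^2=\lambda_0Y/(NK)$. Keeping only the variance over masks gives $\mathbb Ed_t^2\ge\lambda_0\mathbb E|\Delta_t|^2/(NK)$. Iterating (11) therefore gives $\mathbb E|\Delta_{t_0}|^2\le1+Y$. Summing (11) over the next $t_0$ steps shows that, at the random stopping step,

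$$\mathbb E\sum_n(f-f^*)(x_n,\mathbf z)^2\le\lambda_0(1+2Y)/K.$$

Any $g$ in the span of the functions $k(x_n,\cdot)$ satisfies $g(x)^2\le k(x,x)|g(\mathbf X)|^2/\lambda_0$. Applying this to $f-f^*$ and to $m$ gives

$$\mathbb E(f-f^*)(x,\mathbf z)^2\le k(x,x)\frac{1+2Y}K,\qquad\mathbb E(\langle z_j\rangle-1)^2m(x)^2\le k(x,x)\frac YK.$$

Given the $T$ test masks, the sums $K^{-1/2}\sum_ja_jz^i_jr_j$ are jointly Gaussian with covariance $\mathbf S\otimes\Sigma$, where

$$S_{ii'}=\frac1K\sum_{\text{pairs }(j,j')}(z^i_j-z^i_{j'})(z^{i'}_j-z^{i'}_{j'}).$$

They can thus be written as $\mathbf S^{1/2}(\xi_1,\dots,\xi_T)$, with the $\xi_i$ i.i.d. $\mathcal{GP}(0,\Sigma)$ and independent of the masks. The matrix $\mathbf S$ has mean $\mathbf I$ and entries of variance $2/K$, so

$$\mathbb E|\mathbf S^{1/2}-\mathbf I|^2\le\mathbb E|\mathbf S-\mathbf I|^2=2T^2/K.$$

By symmetry, the $i$-th sum differs from $\xi_i$ by at most $2Tv(x)/K$ in mean square. Take $F_i=m+\xi_i$ and add the three errors. ∎

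## D Deep Networks

We use the notation of Section 4.4. With high probability all the initial matrices satisfy $\|\mathbf B^l\|\le3$, and we work on this event.

**Proposition 3.** *Under conditions (b) and (c) of Theorem 5, $|\sigma(\mathbf W'\phi(x_n))|^2/K\to0$ in probability for every $n$.*

*Proof.* Let $\mathbf u'^l$ be the pre-activations of the trained network $f'$ at $x_n$. Let $\mathbf u^l$ be those obtained from the same first layer and the initial upper matrices. By (b), $|\mathbf u'^L-\mathbf u^L|=o_P(\sqrt K)$ uniformly over masks.

Conditioning on all masks but the last gives

$$\operatorname{Var}_{\mathbf z}f'\ge c\sum_j(B'^{L+1}_j)^2\,\mathbb E_{\mathbf z}\sigma(u'^L_j)^2.$$

By (b) and (c) it follows that $\langle\pi_j\mathbb E_{\mathbf z}\sigma(u_j^L)^2\rangle\to0$, where $\pi_j=\min(1,K(B_j^{L+1})^2)$. The $\pi_j$ are i.i.d. and positive, with a law that does not depend on $K$, and $\sigma^2\le1$. Hence $\langle\mathbb E_{\mathbf z}\sigma(u_j^L)^2\rangle\to0$.

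We now descend through the layers. A sum $V=\sum_ib_iz_i$ satisfies $\mathbb EV^2\ge c\sum_ib_i^2$ and $\mathbb EV^4\le C(\mathbb EV^2)^2$. The Paley–Zygmund inequality gives $\mathbb E\sigma(V)^2\ge c\min(1,\sum_ib_i^2)$. Taking $b_i=B^{l+1}_{ji}\sigma(u^l_i)$,

$$\mathbb E_{\mathbf z^l}\,\sigma(u_j^{l+1})^2\ge\frac cK\sum_i\min\big(1,K(B^{l+1}_{ji})^2\big)\,\sigma(u_i^l)^2.$$

By Hoeffding's inequality, with high probability the average over $j$ of $\min(1,K(B^{l+1}_{ji})^2)$ is at least $c$ for every $i$. Hence $\langle\mathbb E_{\mathbf z}\sigma(u^l_j)^2\rangle\le C\langle\mathbb E_{\mathbf z}\sigma(u_j^{l+1})^2\rangle$. Iterate down to $l=1$. ∎

A change of relative size $\delta$ in a layer can move the output by as much as $\delta\sqrt K$. The next bound shows that the fluctuations over masks are nevertheless stable. It is deterministic, so the perturbation may depend on the weights.

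**Proposition 4.** *Let $f,f'$ be two networks whose upper matrices have operator norm at most $4$. Suppose that, for some $\delta\in(0,1]$,*

$$\max_l\|\mathbf B'^l-\mathbf B^l\|\le\delta,\qquad|\sigma(\mathbf u'^1)-\sigma(\mathbf u^1)|\le\delta\sqrt K.$$

*Put $\mathbf g^l=\partial f/\partial\mathbf h^l$ and $Q=K\sum_{l,j}(g^l_j)^4$. Then*

$$\operatorname{Var}_{\mathbf z}f\le C,\qquad\operatorname{Var}_{\mathbf z}(f'-f)\le C\,\mathbb E_{\mathbf z}\min\big(1,\ \delta^2+\sqrt{\delta Q}\big).$$

*Proof.* For a vector-valued function of the masks, let $\nabla$ denote the matrix whose $\iota$-th column is the change caused by toggling the $\iota$-th of the $LK$ mask variables. The Efron–Stein inequality gives $\operatorname{Var}F\le\mathbb E|\nabla F|^2$.

Fix the masks, and put $\mathbf D^l=\nabla\mathbf u^l$ and $\mathbf Z^l=\operatorname{diag}(\mathbf z^l)$. Then $\mathbf D^1=0$ and

$$\mathbf D^{l+1}=\mathbf B^{l+1}\nabla\mathbf h^l,\qquad\nabla\mathbf h^l=\mathbf Z^l\big(\operatorname{diag}\sigma'(\mathbf u^l)\,\mathbf D^l+\mathbf R^l\big)+\mathbf V^l.$$

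Here $R_{j\iota}=\sigma(u_j+D_{j\iota})-\sigma(u_j)-\sigma'(u_j)D_{j\iota}$. Row $j$ of $\mathbf V^l$ has the single entry $\pm\sigma(u^l_j)/p_l$, in the column of $z_j^l$.

*Operator norms.* Since $|R_{j\iota}|\le CD_{j\iota}^2$, the absolute row and column sums of $\mathbf R$ are at most $C\|\mathbf D\|^2$. By Schur's test the same bound holds for $\|\mathbf R\|$. By induction, all these matrices have bounded operator norm in both networks. This bounds both variances by $C$.

*Frobenius norms.* For $2\le l\le L$ we have $|\mathbf u'^l-\mathbf u^l|\le C\delta\sqrt K$. The function $\sigma(u+d)-\sigma(u)$ is $C|d|$-Lipschitz in $u$ and $1$-Lipschitz in $d$. The rows of $\mathbf D^l$ have bounded norm, so induction gives $|\mathbf D'^l-\mathbf D^l|\le C\delta\sqrt K$. Next,

$$|R'_{j\iota}-R_{j\iota}|\le CD_{j\iota}^2|u_j'-u_j|+C\big(|D_{j\iota}|+|D'_{j\iota}|\big)|D'_{j\iota}-D_{j\iota}|.$$

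Summing and using Cauchy–Schwarz, the absolute column sums of $\mathbf R'^l-\mathbf R^l$ add up to at most $C\delta K$. Each of them is at most $C$, so their squares also add up to at most $C\delta K$.

*The output.* Subtracting the two recursions and unrolling gives

$$\nabla(f'-f)=\sum_l(\mathbf g^l)^T\mathbf Y^l+O(\delta),$$

where the error is measured in Euclidean norm and

$$\mathbf Y^l=\mathbf Z^l\Big(\operatorname{diag}\big(\sigma'(\mathbf u'^l)-\sigma'(\mathbf u^l)\big)\mathbf D'^l+\mathbf R'^l-\mathbf R^l\Big)+\mathbf V'^l-\mathbf V^l.$$

Split $\mathbf g^l$ according to whether an entry exceeds $\beta/\sqrt K$ in absolute value. By the bounds above, the small entries contribute a vector of squared norm at most $C\beta^2\delta$. The large entries have squared norm at most $Q/\beta^2$, and $\|\mathbf Y^l\|\le C$. Hence

$$|\nabla(f'-f)|^2\le C(\delta^2+\beta^2\delta+Q/\beta^2).$$

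Optimising over $\beta$, and recalling that the left side is also at most $C$, completes the proof. ∎

**Proposition 5.** *For the initial matrices, with $\mathbf u^1=\mathbf r(x)$ or $\mathbf u^1=0$, we have $Q=O_P(1)$.*

*Proof.* The vector $\mathbf g^L$ has i.i.d. $\mathcal N(0,1/K)$ entries. For $l<L$ we have $\mathbf g^l=(\mathbf B^{l+1})^T\mathbf b$, where $\mathbf b=\partial f/\partial\mathbf u^{l+1}$. The vector $\mathbf b$ has norm $O_P(1)$ and depends on $\mathbf B^{l+1}$ only through $\mathbf B^{l+1}\mathbf h^l$.

Condition on that product, the masks, the input and the other matrices. The component of $\mathbf g^l$ orthogonal to $\mathbf h^l$ then has centred Gaussian entries of variance at most $|\mathbf b|^2/K$. It contributes $O_P(1)$ to $Q$.

If $\mathbf u^1=0$ then $\mathbf h^l=0$, and there is no other component. Otherwise $v(x)>0$, and $|\mathbf h^l|^2/K\to\Sigma^{l+1}(x,x)>0$. The entries of $\mathbf h^l$ are bounded, so the component of $\mathbf g^l$ along $\mathbf h^l$ has entries that are uniformly $O_P(K^{-1/2})$. ∎

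*Existence in Theorem 5.* Keep the upper matrices at their initial values, and put $\mathbf g=(\mathbf B^{L+1}\cdots\mathbf B^2)^T$. Then $|\mathbf g|\to1$ in probability. Since $\mathbf K$ is invertible, some $\mathbf W'$ satisfying (a) has $\mathbf W'\phi(x_n)=y_n\mathbf g/|\mathbf g|^2$ for all $n$. With high probability, all pre-activation vectors at $x_n$ then have bounded norm.

Let $\mathbf g^l$ be the gradients at $\mathbf u^1=0$. Telescoping over the layers gives

$$f'(x_n,\mathbf z)=\mathbf g^1\cdot(\mathbf z^1\circ\mathbf u'^1)+\sum_l\mathbf g^l\cdot\Big(\mathbf z^l\circ\big(\sigma(\mathbf u'^l)-\mathbf u'^l\big)\Big).$$

The first term has mean $y_n$ over masks. Since $|\sigma(u)-u|\le u^2$, the second is at most $C\max_{l,j}|g_j^l|$. This is bounded, and it tends to zero in probability by Proposition 5. The variance over masks tends to zero by Propositions 4 and 5, on comparing with the network at $\mathbf u^1=0$. Hence (c) holds. ∎
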